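# Sharp Asymptotics for Geostatistical Model Selection with Exponentially Many Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We study the generalized information criterion (GIC) when the $p$ candidate covariates are independent Gaussian processes and the error covariance is fitted by maximum likelihood in a correctly specified family. Under an entropy condition, at arbitrary sites, GIC is consistent for penalties suitably between $2\log p$ and twice an explicit information constant. For covariates with a common covariance and a sufficiently sparse truth, no procedure succeeds when $\log p$ exceeds that constant by a fixed factor. For models of bounded size, under comparability conditions on the covariances, we find the deterministic equivalent of the minimized criterion. In the densely sampled one-dimensional exponential model, this gives the consistent penalties in closed form, apart from boundary cases, with exponentially many covariates.*

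**Keywords.** *Fixed-domain asymptotics; Generalized information criterion; Phase transition; Selection consistency; Variable selection.*

## 1 Geostatistical Models

A response and $p$ covariates are recorded at $n$ arbitrary sites in $\mathbb R^d$, giving $n$-vectors $Z,x_1,\dots,x_p$. We work with the model of Zhang, Huang and Ing [15],
$$Z=\mu+\mathbf e,\qquad \mu=\beta_0\mathbf 1+\sum_{j=1}^p\beta_jx_j,\qquad \mathbf e=\eta+\varepsilon\sim N(0,\Sigma),$$
where $\eta$ is a spatial effect and $\varepsilon$ is measurement error. As in their example, the covariates are random: $x_j\sim N(0,K_j)$, independently of one another and of $\mathbf e$. The matrix $\Sigma=\Sigma(\theta_0)$ belongs to a family $\{\Sigma(\theta):\theta\in\Theta\}$, and $\Theta=\{\theta_0\}$ is the case of known $\Sigma$. All these objects may depend on $n$.

A model is a set $\alpha\subset\{1,\dots,p\}$ of size $p_\alpha$. Its design matrix $X_\alpha$ includes the intercept. The true model $\alpha^c=\{j:\beta_j\ne0\}$ has size $k\ge1$ and belongs to the candidate class $\mathcal A$. Covariates outside $\alpha^c$ are called inactive. A model has *type* $(S,l)$ if it omits exactly the subset $S$ of $\alpha^c$ and contains $l$ inactive covariates. Put
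$$\Sigma_S=\Sigma+\sum_{j\in S}\beta_j^2K_j,\qquad \mathcal I(S)=\tfrac12\log\det(\Sigma^{-1}\Sigma_S),\qquad C_n=\min_{\emptyset\ne S\subset\alpha^c}\frac{\mathcal I(S)}{|S|}.$$
With $\preceq$ denoting the Loewner order, our basic assumption is the following.

**(A1)** For a constant $B\ge1$ and all large $n$, $E\|Z\|^2\le n^B$ and $\Sigma(\theta)\succeq n^{-B}I$ on $\Theta$. There is a set $\Theta_n\subset\Theta$ of at most $n^B$ points such that each $\theta\in\Theta$ has some $\theta'\in\Theta_n$ with $e^{-1/n}\Sigma(\theta')\preceq\Sigma(\theta)\preceq e^{1/n}\Sigma(\theta')$.

The conditions on $\Theta$ hold if it is a bounded set of fixed dimension, the nugget is bounded away from zero, and the covariances are uniformly Lipschitz in $\theta$. This covers Matérn models at any sites, with variance, range, smoothness and nugget in compact subsets of $(0,\infty)$.

## 2 Generalized Information Criterion

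Write $\|y\|_V^2=y'V^{-1}y$ and $\mathrm{RSS}_V(\alpha;y)=\min_\gamma\|y-X_\alpha\gamma\|_V^2$. The criterion of Nishii [11] is
$$\mathrm{GIC}_\lambda(\alpha)=\inf_{\theta\in\Theta}\big\{\log\det\Sigma(\theta)+\mathrm{RSS}_{\Sigma(\theta)}(\alpha;Z)\big\}+\lambda p_\alpha ,$$
and $\hat\alpha_\lambda$ is its minimizer over $\mathcal A$.

Theorem 3 of [15] concerns exponential covariances at the sites $in^{\delta-1}$, with $p$ fixed and $\Sigma$ known. It gives consistency when $\lambda\to\infty$ and $\lambda=o(n^{(1+\delta)/2})$. Chang, Huang and Ing [1] allow estimated, and even misspecified, covariances. They use a summability condition which, for polynomially growing risks, admits only polynomially many incorrect models. For independent observations, penalties involving $\log p$ are studied in [3, 7, 8, 10]. For i.i.d. designs and errors, the exact limit of support recovery is due to Jin, Kim and Rao [9] and Scarlett and Cevher [12], and $C_n$ is the spatial analogue of their constant.

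We first show that GIC reaches this limit without knowledge of $\Sigma$. We then determine which penalties work.

**Theorem 1** *Assume (A1) and $\limsup\lambda/(2C_n)<1$. Then $P(\hat\alpha_\lambda=\alpha^c)\to1$ in each of the following cases.*

*(i) $(\lambda-2\log p)/(k\log n)\to\infty$. Here $\mathcal A$ may contain all $2^p$ models.*

*(ii) $\Sigma$ is known, the models in $\mathcal A$ have bounded size, $C_n/\log n\to\infty$, $\lambda\ge2$, and $\lambda-\log\lambda-2\log p\to\infty$.*

For the converse, assign the $k$ nonzero coefficients to distinct covariates uniformly at random, and let $\bar P$ be the resulting probability. Let $\tilde\alpha$ be any selection rule. It may use $\Sigma$, the $K_j$ and the values of the coefficients.

**Theorem 2** *(i) Suppose $K_j\preceq\overline K$ for all $j$, and let $\overline C_n$ be $C_n$ computed with $\overline K$ in place of every $K_j$. If $\overline C_n\to\infty$ and $\liminf\log(p/k)/\overline C_n>1$, then $\bar P(\tilde\alpha=\alpha^c)\to0$.*

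*(ii) Suppose that the $K_j$ are equal, (A1) holds, $k$ is fixed, and $\mathcal A$ contains all models of size $k$. Put $f_n=\min_{j\in\alpha^c}\mathrm{tr}(I-\Sigma_{\{j\}}^{-1}\Sigma)$. If $(\lambda-2\log p)/\log n\to\infty$ and $\lambda-2\log p=o(f_n^{1/2})$, then*
$$\bar P(\tilde\alpha=\alpha^c)\le\bar P(\hat\alpha_\lambda=\alpha^c)+o(1).$$

Thus, under (A1), with equal $K_j$ and $k\log n=o(C_n)$, the threshold for $\log p$ is $C_n$. Part (ii) places no restriction on $p$, so it also applies at the threshold.

Our main result needs a further assumption. GIC is invariant under rescaling of the covariates, so it suffices to check the assumption after rescaling.

**(A2)** The set $\alpha^c$ is fixed, and $B^{-1}\le|\beta_j|\le B$ on it. For some $\underline K\succeq0$ and $\overline K$, and all $j$ and $\theta$,
$$\underline K\preceq K_j\preceq\overline K\preceq B\Sigma,\qquad B^{-1}\Sigma\preceq\Sigma(\theta)\preceq B\Sigma .$$
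With $m=\mathrm{tr}(\Sigma^{-1}\underline K)$, we have $\mathrm{tr}\{\Sigma^{-1}(\overline K-\underline K)\}=o(m)$, $\log n=o(m)$ and $\log p=O(m)$.

The number $m$ is an effective sample size. The matrix conditions hold at any sites and in any dimension if $\eta$ is Matérn with known smoothness, the other parameters lie in compact subsets of $(0,\infty)$, and the covariates share a Matérn covariance that is at least as smooth.

Let $\mathrm{KL}(V_0,V)$ be the Kullback–Leibler divergence of $N(0,V_0)$ from $N(0,V)$. Define $v_l(\theta)\ge0$ by
$$J_\theta\{v_l(\theta)\}=l\log p,\qquad\text{where }J_\theta(v)=\tfrac12\log\det\{I+v\Sigma(\theta)^{-1}\underline K\},$$
and put
$$\Delta_n(S,l)=2\mathcal I(S)-2l\log p+2\inf_{\theta\in\Theta}\mathrm{KL}\{\Sigma_S,\ \Sigma(\theta)+v_l(\theta)\underline K\}.$$

**Theorem 3** *Assume (A1) and (A2). For fixed $S\subset\alpha^c$, fixed $l\le p-k$, and any $\lambda$,*
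$$\min_{\alpha\text{ of type }(S,l)}\mathrm{GIC}_\lambda(\alpha)-\mathrm{GIC}_\lambda(\alpha^c)=\Delta_n(S,l)+\lambda(l-|S|)+o_p(m).\tag{1}$$
*In particular, let $\mathcal A$ consist of all models of size at most $q$, with $q\ge k$ fixed.*

*(i) If $\liminf\{\Delta_n(S,l)+\lambda(l-|S|)\}/m>0$ for every type in $\mathcal A$ other than $(\emptyset,0)$, then $P(\hat\alpha_\lambda=\alpha^c)\to1$.*

*(ii) If the upper limit of this ratio is negative for some type in $\mathcal A$, then $P(\hat\alpha_\lambda=\alpha^c)\to0$, for $\mathcal A$ and for any larger class.*

*(iii) If $\Sigma$ is known, then with probability tending to one $\alpha^c$ minimizes over $\mathcal A$ the loss $L(\alpha)=\frac12\|\hat\mu_\alpha-\mu\|_\Sigma^2$, where $\hat\mu_\alpha$ is the generalized least squares fit. Hence GIC is asymptotically loss efficient whenever it is consistent.*

Behind (1) is the fact that the best $l$ inactive covariates reduce the residual sum of squares as much as a random effect with covariance $v_l(\theta)\underline K$ would.

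We now return to the example of [15]. The sites are $s_i=in^{\delta-1}$, $1\le i\le n$, with $0\le\delta<1$. The processes $\eta$ and $x_j$ have covariances $\sigma_\eta^2e^{-\kappa_\eta|s-s'|}$ and $\sigma_j^2e^{-\kappa_j|s-s'|}$, and the nugget is $\sigma_\varepsilon^2$. All $\sigma_j^2$ are positive, and all $\kappa_j$ lie in a fixed compact subset of $(0,\infty)$. The true model and its parameters do not depend on $n$. The set $\Theta$ for $(\sigma_\eta^2,\kappa_\eta,\sigma_\varepsilon^2)$ is a fixed product of three compact intervals in $(0,\infty)$, any of which may be a point. In terms of the true parameters, put
$$M_n=\Big(\frac{\sigma_\eta^2\kappa_\eta}{2\sigma_\varepsilon^2}\Big)^{1/2}n^{(1+\delta)/2},\qquad b_S=\sum_{j\in S}\frac{\beta_j^2\sigma_j^2\kappa_j}{\sigma_\eta^2\kappa_\eta},\qquad r^*=\min_{\emptyset\ne S\subset\alpha^c}\frac{\sqrt{1+b_S}-1}{|S|}.$$
Let $\tau(\theta)$ be $(\sigma_\eta^2\kappa_\eta)^{1/2}$ at $\theta$ divided by its true value, and let $[\tau_1,\tau_2]$ be its range over $\Theta$.

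**Theorem 4** *In this example, suppose that $\log p/M_n\to r\in[0,\infty)$. Then (A1) and (A2) hold after rescaling the covariates, $m/M_n\to1$, $C_n/M_n\to r^*$, and*
$$\frac{\Delta_n(S,l)}{M_n}\to\min_{\tau_1\le\tau\le\tau_2}\Big\{\tau+lr+\frac{1+b_S}{\tau+lr}\Big\}-2(1+lr).\tag{2}$$

**Corollary 1** *Assume the conditions of Theorem 4. In (i) and (ii), let $\lambda/M_n\to\xi\in[0,\infty)$.*

*(i) If $2r<\xi<2r^*$, then $P(\hat\alpha_\lambda=\alpha^c)\to1$ for every $\mathcal A$. If $r>r^*$, and the covariates are scaled to have a common value of $\sigma_j^2\kappa_j$, then $\bar P(\tilde\alpha=\alpha^c)\to0$ for every rule.*

*(ii) Suppose that $\tau_1\le1-r$, $\tau_2^2\ge1+b_{\alpha^c}$, and $\mathcal A$ contains all models of size at most $k+1$. If $\xi<2r$ or $\xi>2r^*$, then $P(\hat\alpha_\lambda=\alpha^c)\to0$.*

*(iii) Suppose that $\Sigma$ is known, $r=0$, $\mathcal A$ is as in Theorem 3, $\lambda\ge2$, and $\lambda-\log\lambda-2\log p\to\infty$. Put $b_{\min}=\min_{j\in\alpha^c}b_{\{j\}}$. Then $P(\hat\alpha_\lambda=\alpha^c)$ tends to $1$ if $\limsup\lambda/M_n<b_{\min}$, and to $0$ if $\liminf\lambda/M_n>b_{\min}$.*

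Part (iii) replaces the condition $\lambda=o(n^{(1+\delta)/2})$ of [15] by a sharp constant, and allows any $p$ with $\log p=o(n^{(1+\delta)/2})$. When $\delta=1$ we have $C_n\asymp n$, and Theorem 1(ii) covers that remaining case of [15].

Estimating the covariance can narrow the range of consistent penalties, although it does not move the threshold $r^*$. With known $\Sigma$ and $r>0$, (2) shows that the best single inactive covariate gains $\{1+(1+r)^{-1}+o_p(1)\}\log p$. Under the conditions of (ii) it gains $\{2+o_p(1)\}\log p$. For instance, take $k=1$, $b_{\alpha^c}=3$, $r=1/2$ and any fixed $q\ge2$. Up to endpoints, GIC is consistent exactly for $5/6<\xi<3$ if $\Sigma$ is known, and exactly for $1<\xi<2$ if $[\tau_1,\tau_2]\supset[1/2,2]$.

We do not treat deterministic covariates or misspecified covariance families, and (1) is proved only for fixed $k$ and $l$.

## 3 Proofs

The proof of Theorem 1 uses Shtarkov's integral of the maximized likelihood [13]. That of Theorem 2 adapts the Verdú–Han argument as used in [12]. Exponential tilting and stagewise covering, used for Theorem 3, come from rate-distortion theory [5, 6, 14]. Determinant expansions related to those needed for Theorem 4 appear in [2, 4].

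Below, $c$ and $C$ are positive constants, $\phi_V$ is the $N(0,V)$ density, and "w.h.p." means with probability tending to one. Put
$$y_S=\mathbf e+\sum_{j\in S}\beta_jx_j,\qquad i_S=\log\phi_\Sigma(\mathbf e)-\log\phi_{\Sigma_S}(y_S).$$

### 3.1 Proofs of Theorems 1 and 2

**Lemma 1** *The variable $i_S-\mathcal I(S)$ is distributed as $\sum_i\rho_ig_i\tilde g_i$, where the $g_i,\tilde g_i$ are independent $N(0,1)$, $0\le\rho_i\le1$, and $\sum_i\rho_i^2=\mathrm{tr}(I-\Sigma_S^{-1}\Sigma)\le2\mathcal I(S)$. For $0<\epsilon<1$,*
$$P\{i_S<(1-\epsilon)\mathcal I(S)\}\le e^{-\epsilon^2\mathcal I(S)/8}.$$

*Proof.* Choose coordinates in which $\Sigma=I$ and $\Sigma_S=\mathrm{diag}(1+a_i)$. Then $i_S-\mathcal I(S)=\frac12\sum_i\{y_{S,i}^2/(1+a_i)-\mathbf e_i^2\}$. Each summand is the difference of the squares of two standard normals with correlation $(1+a_i)^{-1/2}$. Their sum and difference are independent, which gives the representation with $\rho_i^2=a_i/(1+a_i)\le\log(1+a_i)$. For $|u|\le1/2$ the moment generating function is $\prod_i(1-u^2\rho_i^2)^{-1/2}\le e^{2u^2\mathcal I(S)}$. Apply Markov's inequality with $u=-\epsilon/4$. ∎

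*Proof of Theorem 1.* Let $\hat\phi_\alpha(z)=\sup_{\theta,\gamma}\phi_{\Sigma(\theta)}(z-X_\alpha\gamma)$. We claim that, for every value of $X_\alpha$,
$$\int_{\|z\|\le n^B}\hat\phi_\alpha(z)\,dz\le n^{C(p_\alpha+1)}.\tag{3}$$
By (A1), each $\phi_{\Sigma(\theta)}$ is at most $e\,\phi_V$ for one of the at most $n^B$ matrices $V=e^{1/n}\Sigma(\theta')$, $\theta'\in\Theta_n$. Fix such a $V$ and substitute $w=V^{-1/2}z$, so that $\|w\|\le n^{3B/2}$. Maximizing over $\gamma$ removes from the exponent the component of $w$ in the column space of $V^{-1/2}X_\alpha$. Each of these at most $p_\alpha+1$ coordinates contributes at most $2n^{3B/2}/\sqrt{2\pi}$ to the integral, and the others contribute at most one. Summing over $V$ proves (3).

For $t>0$, define the event
$$\mathcal E_t=\{i_S\ge|S|(\lambda/2+t)\text{ for all nonempty }S\subset\alpha^c\}.$$
Let $\alpha$ have type $(S,l)$. The conditional density of $Z$ given $X_\alpha$, evaluated at the observed $Z$, is $\phi_{\Sigma_S}(y_S)$. Also $\hat\phi_{\alpha^c}(Z)\ge\phi_\Sigma(\mathbf e)$. So on $\mathcal E_t$, the inequality $\mathrm{GIC}_\lambda(\alpha)\le\mathrm{GIC}_\lambda(\alpha^c)$ implies
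$$\hat\phi_\alpha(Z)/\phi_{\Sigma_S}(y_S)\ge e^{\lambda l/2+t|S|}.$$
By (3) and Markov's inequality,
$$P\{\mathrm{GIC}_\lambda(\alpha)\le\mathrm{GIC}_\lambda(\alpha^c),\ \mathcal E_t,\ \|Z\|\le n^B\}\le n^{C(k+l+1)}e^{-\lambda l/2-t|S|}.\tag{4}$$
Summing over $\alpha\neq\alpha^c$, and using $P(\|Z\|>n^B)\le n^{-B}$, we obtain
$$P(\hat\alpha_\lambda=\alpha^c)\ge P(\mathcal E_t)-n^{-B}-n^{C(k+1)}\sum_{(a,l)\ne(0,0)}(ke^{-t})^a(pn^Ce^{-\lambda/2})^l.\tag{5}$$
The last term tends to zero if $t$ and $\lambda-2\log p$, each divided by $k\log n$, tend to infinity.

Choose $\epsilon>0$ with $\lambda/2\le(1-2\epsilon)C_n$ for large $n$, and take $t=\epsilon C_n$. In both cases of the theorem $C_n/(k\log n)\to\infty$. Since $\mathcal I(S)\ge|S|C_n$, Lemma 1 gives
$$1-P(\mathcal E_t)\le(1+e^{-\epsilon^2C_n/8})^k-1\to0 .$$
This proves (i).

In case (ii), $l$ is bounded and eventually $pe^{-\lambda/2}\le1$. Hence the sum of (4) over models with $S\ne\emptyset$ tends to zero. For a model of type $(\emptyset,l)$, the difference $\mathrm{GIC}_0(\alpha^c)-\mathrm{GIC}_0(\alpha)$ is, given the covariates, chi-squared with at most $l$ degrees of freedom. Chernoff's bound gives
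$$P\{\mathrm{GIC}_\lambda(\alpha)\le\mathrm{GIC}_\lambda(\alpha^c)\text{ for some }\alpha\supsetneq\alpha^c\}\le\sum_{l\ge1}p^l(\lambda e^{1-\lambda})^{l/2}\to0.\tag{6}$$
This proves (ii). ∎

*Proof of Theorem 2.* Label the nonzero coefficients and fix a nonempty set $S$ of $a$ labels. Define $\overline\Sigma_S$, $\overline{\mathcal I}(S)$ and $\bar\imath_S$ by replacing each $K_j$ with $\overline K$ in $\Sigma_S$, leaving $y_S$ unchanged. Condition on the positions of the coefficients outside $S$. Let $P_0$ be the law of the data when $y_S$ is replaced by an $N(0,\overline\Sigma_S)$ vector independent of all covariates.

For each placement $\pi$ of the coefficients in $S$, we have $dP_\pi/dP_0=e^{\bar\imath_S}$. Hence, with $\alpha_\pi$ the corresponding true model,
$$P_\pi(\tilde\alpha=\alpha_\pi,\ \bar\imath_S\le u)\le e^uP_0(\tilde\alpha=\alpha_\pi).$$
The set $\alpha_\pi$ is uniform on $\binom{p-k+a}{a}\ge(p/k)^a$ values. Averaging gives
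$$\bar P(\tilde\alpha=\alpha^c,\ \bar\imath_S\le u)\le e^u(k/p)^a.\tag{7}$$

For (i), let $S$ attain $\overline C_n$ and take $u=(1+\epsilon)\overline{\mathcal I}(S)$. For small $\epsilon$, the bound in (7) tends to zero. Since $\overline\Sigma_S\succeq\Sigma_S$, we have $\bar\imath_S-\overline{\mathcal I}(S)\le i_S-\mathcal I(S)$. By Lemma 1 the right side is centred with variance at most $2\overline{\mathcal I}(S)$. Hence $\bar P(\bar\imath_S>u)\to0$.

For (ii), take $\overline K=K_1$ and $t=\lambda/2-\log p$. Applying (7) to every $S$ gives
$$\bar P(\tilde\alpha=\alpha^c)\le P\big[i_S>|S|\{\log(p/k)-t\}\text{ for all }S\ne\emptyset\big]+o(1).$$
By (5), $\bar P(\hat\alpha_\lambda=\alpha^c)\ge P(\mathcal E_t)-o(1)$. The thresholds in these two events differ by $O(t)=o(f_n^{1/2})$. In Lemma 1, conditionally on the $g_i$, the variable $i_S$ is normal with variance $\sum_i\rho_i^2g_i^2$. This variance exceeds $f_n/2$ w.h.p., because $\sum_i\rho_i^2\ge f_n\to\infty$. So the probability that some $i_S$ lies between its two thresholds tends to zero. ∎

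### 3.2 Proof of Theorem 3

The first step holds for an arbitrary target vector.

**Lemma 2** *Let $V\succ0$, $x\sim N(0,H)$, $y\in\mathbb R^n$ and $0<\epsilon<1$. Put $J=\frac12\log\det(I+V^{-1}H)$ and $f=\mathrm{tr}\{(V+H)^{-1}H\}$. If $f\ge24/\epsilon^2$, then*
$$P\Big\{\min_{\gamma\in\mathbb R}\|y-\gamma x\|_V^2\le\|y\|^2_{V+(1-\epsilon)H}\Big\}\ge\tfrac12e^{-J-\sqrt{6f}}.$$

*Proof.* We may take $V=I$. If $Hy=0$, use $\gamma=0$. Otherwise put
$$R=(I+H)^{-1},\qquad N=HR,\qquad u=y'HR^2y,\qquad a=(f/u)^{1/2}.$$
Let $dQ/dP$ be proportional to $\exp(ay'x-\|x\|^2/2)$. Under $Q$ we can write $x=aNy+N^{1/2}g$ with $g\sim N(0,I)$. Since $a^2u=f=\mathrm{tr}N$,
$$\log\frac{dQ}{dP}=J+ay'RN^{1/2}g-\tfrac12(g'Ng-f),\qquad y-\frac xa=Ry-\frac{N^{1/2}g}{a}.$$
We have $y'RNRy\le u$ and $\mathrm{tr}N^2\le f$. Hence, under $Q$, the log-likelihood ratio has mean $J$ and variance at most $3f/2$. Also $\|y-x/a\|^2$ has mean $y'R^2y+u=y'Ry$ and variance at most $6u^2/f$.

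By Chebyshev's inequality, the event
$$\big\{\log(dQ/dP)\le J+\sqrt{6f},\quad\|y-x/a\|^2\le y'Ry+\epsilon u\big\}$$
has $Q$-probability at least $1/2$. Its $P$-probability is therefore at least $\frac12e^{-J-\sqrt{6f}}$. Finally, $R+\epsilon HR^2\preceq\{I+(1-\epsilon)H\}^{-1}$ by convexity of $t\mapsto1/(1+t)$. ∎

Now assume (A1) and (A2). Since $2J_\theta'(v)=\mathrm{tr}[\{\Sigma(\theta)+v\underline K\}^{-1}\underline K]$,
$$\frac{m}{2B(1+v)}\le J_\theta'(v)\le\frac{Bm}{2}.\tag{8}$$
Hence $v_l(\theta)$ is bounded uniformly in $\theta$ and $n$. Next, let $c\Sigma\preceq V_1\preceq V_2$ and $0\preceq V_0\preceq C\Sigma$. Differentiating along the segment from $V_1$ to $V_2$ gives
$$|\log\det V_2-\log\det V_1|+|\mathrm{tr}\{(V_1^{-1}-V_2^{-1})V_0\}|=O\big[\mathrm{tr}\{\Sigma^{-1}(V_2-V_1)\}\big].\tag{9}$$
Fix $l$ and $\epsilon\in(0,1)$, and define
$$V_\theta=\Sigma(\theta)+v_l(\theta)\underline K,\qquad V_\theta^-=\Sigma(\theta)+\{v_l(\theta)-\epsilon\}_+\underline K,\qquad V_\theta^+=\Sigma(\theta)+\{v_l(\theta)+\epsilon\}\overline K .$$

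**Lemma 3** *Let $T\subset\alpha^c$, and let $y$ be a function of $\mathbf e$ and the covariates in $\alpha^c$ with $\|y\|_\Sigma^2=O_p(n)$. Let $U$ range over sets of $l$ inactive covariates.*

*(a) W.h.p., $\mathrm{RSS}_{\Sigma(\theta)}(T\cup U;y)\ge\mathrm{RSS}_{V_\theta^+}(T;y)-1$ for all $U$ and all $\theta\in\Theta_n$.*

*(b) For any nonrandom sequence of points $\theta\in\Theta$, w.h.p. $\min_U\mathrm{RSS}_{\Sigma(\theta)}(T\cup U;y)\le\|y\|^2_{V_\theta^-}$.*

*Proof.* Both parts are trivial for $l=0$. Let $l\ge1$, and condition on $\mathbf e$ and the covariates in $\alpha^c$.

(a) Fix $\theta$ and $U$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the columns of $\Sigma(\theta)^{-1/2}X_T$. Put
$$F=\Pi\Sigma(\theta)^{-1/2},\qquad \tilde y=Fy,\qquad \underline A=F\underline KF',\qquad \overline A=F\overline KF',\qquad v=v_l(\theta)+\epsilon .$$
Let $W$ have columns $Fx_j$, $j\in U$. Then
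$$\mathrm{RSS}_{\Sigma(\theta)}(T\cup U;y)=\min_{\gamma\in\mathbb R^l}\|\tilde y-W\gamma\|^2,\qquad \mathrm{RSS}_{V_\theta^+}(T;y)=\tilde y'(I+v\overline A)^{-1}\tilde y=:Q .$$
The second identity follows from $z'(I+GG')^{-1}z=\min_w(\|z-Gw\|^2+\|w\|^2)$ by interchanging two minima. Since $\Pi$ removes at most $k+1$ dimensions, Cauchy interlacing gives
$$\log\det(I+u\underline A)\ge2J_\theta(u)-(k+1)\log(1+B^2u),\qquad u\ge0.\tag{10}$$

The vector $W\gamma$ is centred normal, with covariance between $\|\gamma\|^2\underline A$ and $\|\gamma\|^2\overline A$. For $t>0$, Markov's inequality applied to $\exp(-t\|\tilde y-W\gamma\|^2/2)$ yields
$$P(\|\tilde y-W\gamma\|^2\le Q)\le\det(I+t\|\gamma\|^2\underline A)^{-1/2}\exp\Big[\frac t2\big\{Q-\tilde y'(I+t\|\gamma\|^2\overline A)^{-1}\tilde y\big\}\Big].\tag{11}$$
We apply this on the grid $\mathcal G=n^{-2}(\mathbb Z+\frac12)^l$. We may assume that $Q\le\|\tilde y\|^2\le n^2$ for all $\theta$, since this holds w.h.p.

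If $\|\gamma\|\le n^2$, take $t=v/\|\gamma\|^2$. The exponential factor then equals one. By (8) and (10), the bound is at most $Cp^{-l}e^{-c\epsilon m}$. There are $O(n^{4l})$ such grid points.

If $\|\gamma\|>n^2$, take $t=n^{-2}$, so that $t\|\gamma\|^2\ge\|\gamma\|$. By (8), $2J_\theta(u)\ge(m/B)\log(1+u)$. So by (10) the bound is at most $2\|\gamma\|^{-m/(4B)}$ for large $n$. Summing over dyadic shells, these grid points contribute $O(n^{4l-m/(2B)})$.

Now sum over the at most $p^ln^B$ pairs $(U,\theta)$. Since $\log n=o(m)$ and $\log p=O(m)$, w.h.p. $\|\tilde y-W\gamma\|^2>Q$ for all $U$, all $\theta\in\Theta_n$ and all $\gamma\in\mathcal G$.

It remains to pass from the grid to the minimizer $\hat\gamma$. We have $E\exp\{\|x_j\|_\Sigma^2/(4B)\}\le e^{Cm}$ and $m\le Bn$. Hence $\max_j\|x_j\|^2_\Sigma=O_p(n)$, and w.h.p. every column of every $W$ has norm at most $n$. The grid point $\gamma$ nearest to $\hat\gamma$ then satisfies
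$$\|\tilde y-W\gamma\|^2=\|\tilde y-W\hat\gamma\|^2+\|W(\gamma-\hat\gamma)\|^2\le\|\tilde y-W\hat\gamma\|^2+1 .$$
This proves (a).

(b) Let $\zeta>0$ be small relative to $\epsilon$. If $\log p\le2\zeta m$, then $v_l(\theta)\le\epsilon$ by (8), and there is nothing to prove. Otherwise define $0=w_0<\dots<w_l$ by
$$J_\theta(w_i)=i(\log p-\zeta m),$$
and put $V_i=\Sigma(\theta)+w_i\underline K$. By (8), $w_l\ge v_l(\theta)-\epsilon$, and the increments $w_i-w_{i-1}$ are bounded away from zero and infinity.

Split the inactive covariates into $l$ groups, each of size at least $p/(2l)$. For $j$ in group $i$, apply Lemma 2 to a multiple of $x_j$, with a small constant $\epsilon'$ in place of $\epsilon$ and
$$V=V_{i-1},\qquad H=\frac{w_i-w_{i-1}}{1-\epsilon'}K_j .$$
Here $f\asymp m$ and $V+(1-\epsilon')H\succeq V_i$. By (9), for $\epsilon'$ small enough and $n$ large,
$$J\le\log p-\zeta m+C\epsilon'm+o(m)\le\log p-\zeta m/2 .$$
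Thus, for every fixed $z\in\mathbb R^n$, the event
$$\min_\gamma\|z-\gamma x_j\|^2_{V_{i-1}}\le\|z\|^2_{V_i}$$
has probability at least $p^{-1}e^{\zeta m/4}$. By independence, it occurs for some $j$ in group $i$ except with probability at most $\exp\{-e^{\zeta m/4}/(2l)\}$.

Use this for $i=l,l-1,\dots,1$, starting from $z=y$ and replacing $z$ by the residual after each step. The current residual is independent of the next group. W.h.p. we obtain $U$ and coefficients $\gamma_j$ with
$$\Big\|y-\sum_{j\in U}\gamma_jx_j\Big\|^2_{\Sigma(\theta)}\le\|y\|^2_{V_l}\le\|y\|^2_{V_\theta^-}.$$
This proves (b). ∎

*Proof of Theorem 3.* Put $T=\alpha^c\setminus S$ and $\Gamma=\log\det\Sigma+\|\mathbf e\|^2_\Sigma$. For models of type $(S,l)$, we may replace $Z$ by $y_S$ in every residual sum of squares.

Take any nonrandom collection of $n^{O(1)}$ matrices with $c\Sigma\preceq V\preceq C\Sigma$. We claim that, uniformly over the collection,
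$$\big|\log\det V+\|y_S\|_V^2-\Gamma-2\mathcal I(S)-2\mathrm{KL}(\Sigma_S,V)\big|\le2\epsilon\,\mathrm{KL}(\Sigma_S,V)+o_p(m),\tag{12}$$
and that the same holds with $\mathrm{RSS}_V(T;y_S)$ in place of $\|y_S\|_V^2$.

The expression inside the absolute value equals
$$2\{i_S-\mathcal I(S)\}+\sum_i(a_i-1)(g_i^2-1),$$
where the $a_i$ are the eigenvalues of $V^{-1}\Sigma_S$ and the $g_i$ are independent $N(0,1)$. The first term is $O_p(m^{1/2})$ by Lemma 1. The $a_i$ lie in a fixed compact subset of $(0,\infty)$, so $\sum_i(a_i-1)^2\le C\,\mathrm{KL}(\Sigma_S,V)$. By Bernstein's inequality and a union bound, w.h.p. the second term is uniformly at most
$$C\{\mathrm{KL}(\Sigma_S,V)\log n\}^{1/2}+C\log n$$
in absolute value. This proves (12). Since $X_T$ is independent of $y_S$, the nonnegative difference $\|y_S\|_V^2-\mathrm{RSS}_V(T;y_S)$ is stochastically at most $C\chi^2_{k+1}$. It is therefore uniformly $O_p(\log n)$, which proves the second claim.

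By (9), uniformly in $\theta$ and for large $n$,
$$\log\det V_\theta^\pm-\log\det\Sigma(\theta)=2l\log p+O(\epsilon m),\qquad \mathrm{KL}(\Sigma_S,V_\theta^\pm)=\mathrm{KL}(\Sigma_S,V_\theta)+O(\epsilon m),$$
with constants free of $\epsilon$. Taking $\theta=\theta_0$, (9) also shows that $D:=\inf_\theta\mathrm{KL}(\Sigma_S,V_\theta)=O(m)$.

Replacing $\Theta$ by $\Theta_n$ changes $\mathrm{GIC}_0(\alpha)$ by $O_p(1)$, uniformly in $\alpha$. This follows from (A1), since all the residual sums of squares are at most $B\|y_S\|^2_\Sigma=O_p(n)$. Lemma 3(a) and (12) now give
$$\min_{\alpha\text{ of type }(S,l)}\mathrm{GIC}_0(\alpha)\ge\Gamma+2\mathcal I(S)-2l\log p+2(1-\epsilon)D-C\epsilon m-o_p(m).$$
Choose $\theta$ with $\mathrm{KL}(\Sigma_S,V_\theta)\le D+1$. Lemma 3(b) and (12) give
$$\min_{\alpha\text{ of type }(S,l)}\mathrm{GIC}_0(\alpha)\le\Gamma+2\mathcal I(S)-2l\log p+2(1+\epsilon)D+C\epsilon m+o_p(m).$$
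As $\epsilon$ is arbitrary, the minimum is $\Gamma+\Delta_n(S,l)+o_p(m)$. Since $\Delta_n(\emptyset,0)=0$, this proves (1). Parts (i) and (ii) follow because there are finitely many types.

For (iii), $2L(\alpha^c)$ is conditionally chi-squared with at most $k+1$ degrees of freedom. By nesting of projections, $L(\alpha)\ge L(\alpha^c)$ for $\alpha\supset\alpha^c$. For $S\ne\emptyset$, apply Lemma 3(a) to $y=\sum_{j\in S}\beta_jx_j$. Uniformly over models of type $(S,l)$,
$$2L(\alpha)\ge\mathrm{RSS}_\Sigma(\alpha;y)\ge\|y\|^2_{V^+_{\theta_0}}-O_p(1).$$
The quadratic form on the right has mean at least $cm$ and variance $O(m)$. Hence it tends to infinity in probability. ∎

### 3.3 Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* Put $h=n^{\delta-1}$, and let $G_\kappa$ have entries $e^{-\kappa|s_i-s_j|}/(2\kappa)$. The corresponding spectral density is $\{2\pi(\kappa^2+\omega^2)\}^{-1}$. Let $[\kappa_-,\kappa_+]\subset(0,\infty)$ contain all the range parameters involved, and write $G=G_{\kappa_+}$. For $\kappa$ in this interval,
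$$G\preceq G_\kappa\preceq G_{\kappa_-}\preceq(\kappa_+/\kappa_-)^2G .$$
Let $a_0$ and $\nu_0$ be the true values of $2\sigma_\eta^2\kappa_\eta$ and $\sigma_\varepsilon^2$. Rescale the covariates so that $K_j=a_0G_{\kappa_j}$, which makes $\sum_{j\in S}\beta_j^2=b_S$. Take $\underline K=a_0G$ and $\overline K=a_0G_{\kappa_-}$. Then (A1) and the matrix inequalities in (A2) hold.

Let $\Lambda$ be the Laplacian of the path on $n$ vertices. Its eigenvalues are $4\sin^2(\pi i/2n)$, $0\le i<n$. The tridiagonal inverse of an autoregressive covariance matrix can be written
$$G_\kappa^{-1}=\frac{\kappa}{\sinh\kappa h}\Lambda+2\kappa\tanh(\kappa h/2)\,I+\frac{2\kappa}{1+e^{\kappa h}}\mathrm{diag}(1,0,\dots,0,1).\tag{13}$$
Since $\mathrm{tr}(\Lambda G_\kappa)=(n-1)(1-e^{-\kappa h})/\kappa$, we get
$$\mathrm{tr}\{G^{-1}(G_{\kappa_-}-G)\}=O(1+nh)=o(M_n).$$
As $\Sigma\succeq a_0G$, it follows that $\mathrm{tr}\{\Sigma^{-1}(\overline K-\underline K)\}=o(M_n)$. By (9), we may replace every $G_\kappa$ by $G$ in the log-determinants and traces below, with uniform error $o(M_n)$.

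Fix $u>0$ and write $\log\det(I+uG)=\log\det(G^{-1}+uI)-\log\det G^{-1}$. Dropping the rank-two term in (13) changes each log-determinant by $O(\log n)$. Comparing a monotone sum with its integral gives, for $ch^2\le t\le C$,
$$\sum_{i=0}^{n-1}\log\{4\sin^2(\pi i/2n)+t\}=2n\,\mathrm{arsinh}(\sqrt t/2)+O(\log n).$$
The two values of $t$ needed are $uh\{1+O(h)\}$ and a value of order $h^2$. Therefore
$$\log\det(I+uG)=n\sqrt{uh}+o(n\sqrt h).$$
The left side is concave in $u$. So this expansion and its derivative in $u$ hold uniformly on compact subsets of $(0,\infty)$.

For $V=\nu I+a_0z^2G$ and $w=\nu_0/\nu$, we obtain, locally uniformly in $\nu,z>0$,
$$\log\det V=n\log\nu+2M_nz\sqrt w+o(M_n),\qquad \mathrm{tr}(V^{-1}a_0G)=M_n\sqrt w/z+o(M_n).$$
Hence $m/M_n\to1$, which completes (A2). Also $\mathcal I(S)/M_n\to\sqrt{1+b_S}-1$, so $C_n/M_n\to r^*$.

Let $\theta$ have nugget $\nu$ and put $\tau=\tau(\theta)$. Then
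$$J_\theta(v)=M_n\sqrt w\,(\sqrt{\tau^2+v}-\tau)+o(M_n).$$
So $V_\theta$ corresponds to $z=\tau+lr/\sqrt w+o(1)$. With $G$ in place of each $G_\kappa$, we have $\Sigma_S=wV+a_0(1+b_S-wz^2)G$. Thus, uniformly in $\theta$,
$$2\mathrm{KL}(\Sigma_S,V_\theta)=n(w-1-\log w)+M_n\Big\{\frac{(1+b_S-wz^2)\sqrt w}{z}+2z\sqrt w-2\sqrt{1+b_S}\Big\}+o(M_n).$$
Since $n/M_n\to\infty$, minimizing over $\Theta$ forces $w\to1$. The value $w=1$ is available for every $\tau\in[\tau_1,\tau_2]$, and there the braces equal $z+(1+b_S)/z-2\sqrt{1+b_S}$. Adding $2\mathcal I(S)-2l\log p$ gives (2). ∎

*Proof of Corollary 1.* Part (i) follows from Theorems 1(i) and 2(i), since the preceding calculation also gives $\overline C_n/M_n\to r^*$.

For (ii), the limit in (2) is $-2r$ for type $(\emptyset,1)$, attained at $\tau=1-r$. It is $2(\sqrt{1+b_S}-1)$ for type $(S,0)$, attained at $\tau=\sqrt{1+b_S}$. Apply Theorem 3(ii) to the first type if $\xi<2r$. Apply it to the second, with $S$ attaining $r^*$, if $\xi>2r^*$.

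For (iii), the limit in (2) is $b_S$ for every $l$. If $\limsup\lambda/M_n<b_{\min}$, then (1) excludes all models with $S\ne\emptyset$, and (6) excludes the strict supersets of $\alpha^c$. If $\liminf\lambda/M_n>b_{\min}$, then by (1) deleting a variable that attains $b_{\min}$ lowers the criterion w.h.p. ∎
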